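# Decision-independent copulas in chance constrained 0–1 programs with normal rows

Claude

*Autonomous unpublished manuscript*

**Abstract** Copula reformulations of a joint chance constraint $\Pr\{Tx\le d\}\ge p$ commonly assume that the copula of $Tx$ does not depend on $x$. We study which copulas have this property when $x$ ranges over $\{0,1\}^n$, $n$ is large, and the $K$ rows of $T$ are normal with an otherwise arbitrary joint law. Suppose that the largest eigenvalue of each row covariance matrix is within a constant factor of the average one. If a copula is decision-independent, even only as $n\to\infty$ and only at high probability levels, then at those levels it is a mixture of Gaussian copulas. In this mixture, rows whose covariance matrices stay away from proportionality are independent. Conversely, every mixture whose components correlate only rows with proportional covariance matrices is attained exactly. For arbitrary positive definite covariance matrices, no Gumbel–Hougaard copula with $\theta>1$ is exactly decision-independent once $n$ exceeds an absolute constant. Finally, assume the eigenvalue bound and covariance matrices that are pairwise far from proportional. Then, for every joint law and most decisions, the Gumbel–Hougaard formulation understates the joint risk by a factor close to $K^{1-1/\theta}$ when the row risks are equal and small, but not exponentially small in $n$.

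**Keywords** Stochastic programming · Joint probabilistic constraints · 0–1 programming · Copula theory · Gaussian mixtures

## 1 Introduction

We consider the 0–1 quadratic program with a joint chance constraint

$$\min\ x^\top Qx+c^\top x\quad\text{subject to}\quad \Pr\{Tx\le d\}\ge p,\quad Ax=b,\quad x\in\{0,1\}^n. \tag{1}$$

The random matrix $T$ has $K\ge2$ rows $T_k^\top$, where $T_k\sim N(\mu_k,\Sigma_k)$ and $\Sigma_k$ is positive definite. The rows need not be jointly normal. Any joint law with these marginals is called a *coupling*. For $x\ne0$ put

$$\sigma_k(x)=(x^\top\Sigma_kx)^{1/2},\qquad \xi_k(x)=\frac{(T_k-\mu_k)^\top x}{\sigma_k(x)},\qquad g_k(x)=\frac{d_k-\mu_k^\top x}{\sigma_k(x)}.$$

If $C_x$ denotes the copula of $\xi(x)$ and $\Phi$ the standard normal distribution function, then

$$\Pr\{Tx\le d\}=C_x\big(\Phi(g_1(x)),\dots,\Phi(g_K(x))\big). \tag{2}$$

Cheng, Houda and Lisser [4] take $C_x$ to be one and the same Gumbel–Hougaard copula for all decisions,

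$$C_\theta(u)=\exp\Big\{-\Big[\sum\nolimits_k(-\ln u_k)^\theta\Big]^{1/\theta}\Big\},\qquad 1\le\theta<\infty .$$

The chance constraint then becomes

$$\mu_k^\top x+\Phi^{-1}\big(p^{z_k^{1/\theta}}\big)\sigma_k(x)\le d_k\ \ \forall k,\qquad \sum\nolimits_kz_k=1,\quad z\ge0, \tag{3}$$

from which they derive mixed integer and semidefinite approximations. Independent rows, treated in [5], give $\theta=1$.

Henrion and Strugarek [11] used copulas for a random right-hand side, where any copula can be prescribed. For a random matrix, decision-independent Archimedean copulas are assumed in [3,4,12]. Later work [15,19] lets the parameter $\theta$ depend on $x$. The hypothesis is much stronger for a random matrix, since one law must produce the prescribed copula along $2^n-1$ projections. The classical examples are independent rows and Prékopa's jointly normal rows, whose covariance and cross-covariance matrices are all multiples of one matrix [17]. We know of no earlier characterization of the copulas that can occur.

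Our main result gives such a characterization for large $n$, under a bound on the largest eigenvalues of the $\Sigma_k$. The only possible copulas are those obtained by combining and mixing the two classical examples (Theorem 1). This holds even if decision independence is required only asymptotically and only at high probability levels. If the covariance matrices are pairwise far from proportional, only the product copula remains.

Two further results complete the picture. Theorem 2 drops the eigenvalue bound and treats exact decision independence. It implies that for $\theta>1$ and $n$ above an absolute constant, no random matrix satisfies the hypothesis of [4] at all nonzero 0–1 decisions. Theorem 3 restores the eigenvalue bound and concerns rows with covariance matrices far from proportional. It shows that no coupling makes such rows fail together often at typical decisions. In that setting (3) is not even a safe approximation for large $n$ and small risks, and a decision-dependent parameter $\theta(x)$ must be exponentially close to 1 for most $x$.

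Normal mixtures are known to arise from rotation-invariant infinite arrays [6] and from typical projections of high-dimensional laws [7,8]. This explains the mixture in Theorem 1. The restriction on its correlations requires atypical decisions, which we generate using a device of Krivine [13] and analyze by the method of Chatterjee [2]. For Theorem 2 we adapt to the Boolean cube the regularization of Ananyan and Hochster [1] and the derivation argument of Erman, Sam and Snowden [9]. Pouzet [16] used Ramsey's theorem in the same algebra to study zero divisors.

Section 2 proves the classification, Sect. 3 treats arbitrary covariance matrices, and Sect. 4 estimates the true risk of (3). Throughout, $k,l\in\{1,\dots,K\}$, $\mathcal X_n=\{0,1\}^n\setminus\{0\}$, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean or spectral norm.

## 2 Classification of invariant copulas

Centering a row or multiplying it by a positive constant does not change $C_x$. Whenever only copulas are involved, we therefore normalize

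$$\mu_k=0,\qquad \operatorname{tr}\Sigma_k=n .$$

Proportional covariance matrices then become equal. We measure the distance from proportionality by

$$\Delta_{kl}=\tfrac1n\operatorname{tr}\big[(\Sigma_k-\Sigma_l)^2\big].$$

The eigenvalue bound mentioned above is

$$\|\Sigma_k\|\le\kappa\quad\forall k. \tag{A}$$

### 2.1 Row dependence

**Definition 1** A copula $C$ is *invariant* for a coupling if $C_x=C$ for all $x\in\mathcal X_n$.

As $d$ varies, $g(x)$ ranges over $\mathbb R^K$. Invariance is thus equivalent to the validity of (2), with $C$ in place of $C_x$, for all $d$ and all $x\in\mathcal X_n$.

**Definition 2** Let $\pi$ be a probability measure on the $K\times K$ correlation matrices, singular ones included. The *Gaussian mixture copula* $C^\pi$ is the copula of $\nu^\pi=\int N(0,R)\,\pi(dR)$.

The margins of $\nu^\pi$ are standard normal, so $C^\pi$ is the $\pi$-average of the Gaussian copulas.

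**Proposition 1** *Suppose that $R_{kl}=0$ $\pi$-almost surely whenever $\Sigma_k\ne\Sigma_l$. Then some coupling has $C_x=C^\pi$ for all $x\in\mathbb R^n\setminus\{0\}$.*

*Proof* Draw $R$ from $\pi$, and then a $K\times n$ matrix with independent $N(0,R)$ columns. Denote its rows by $G_k^\top$ and put $T_k=\Sigma_k^{1/2}G_k$. Given $R$, the rows are jointly normal, $T_k\sim N(0,\Sigma_k)$, and the cross-covariance matrices are $R_{kl}\Sigma_k^{1/2}\Sigma_l^{1/2}$. For each pair, either $R_{kl}=0$ or $\Sigma_k=\Sigma_l$. Hence $\xi(x)\sim N(0,R)$ given $R$. □

### 2.2 Random decisions

We shall test a coupling on random 0–1 decisions with prescribed small correlations.

**Lemma 1** *Let $0<\delta\le1/4$ and let $B$ be a symmetric $n\times n$ matrix with $\|B\|\le\delta/40$. Put*

$$m_i=\delta(1+B_{ii}),\qquad \Lambda=\delta(I+B)-\operatorname{diag}(m_1^2,\dots,m_n^2).$$

*There is a random $x\in\{0,1\}^n$ with mean $m$ and covariance matrix $\Lambda$ such that, for all $a\in\mathbb R^n$,*

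$$\Big|\mathbb E e^{\mathrm i a^\top(x-m)}-e^{-a^\top\Lambda a/2}\Big|\le L_0\|a\|_\infty\big(\|a\|+\|a\|^2\big), \tag{4}$$

*where $L_0$ is an absolute constant.*

*Proof* Let $H$ be the off-diagonal part of $(4e/\delta)B$, so that $\|H\|\le e/5$. Define $\Gamma_{ii}=1$ and $\Gamma_{ij}=\operatorname{arsinh}H_{ij}$ for $i\ne j$. The spectral norm is submultiplicative for entrywise products, and the Taylor coefficients of arsinh and arcsin have equal absolute values. Thus $\|\Gamma-I\|\le\arcsin(e/5)<1$, and $0\prec\Gamma\preceq2I$.

Let $G\sim N(0,\Gamma)$ and $y_i=m_i+\frac\delta2\sin G_i\in[0,1]$. Given $G$, let the $x_i$ be independent Bernoulli variables with means $y_i$. Then $\mathbb Ex=m$ and $\operatorname{Var}x_i=\Lambda_{ii}$. For $i\ne j$,

$$\operatorname{Cov}(x_i,x_j)=\frac{\delta^2}{4}\,\mathbb E[\sin G_i\sin G_j]=\frac{\delta^2}{4e}\sinh\Gamma_{ij}=\delta B_{ij}.$$

To prove (4) we may assume $\|a\|_\infty\le1$. Put $S=\sum_ia_i^2y_i(1-y_i)$. A Taylor expansion of each factor gives

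$$\Big|\mathbb E\big[e^{\mathrm ia^\top(x-y)}\mid G\big]-e^{-S/2}\Big|\le\sum\nolimits_i|a_i|^3\le\|a\|_\infty\|a\|^2 .$$

The Gaussian Poincaré inequality $\operatorname{Var}f(G)\le2\,\mathbb E\|\nabla f(G)\|^2$ gives $\mathbb E|S-\mathbb ES|=O(\|a\|_\infty\|a\|)$.

It remains to treat $F(G)=a^\top(y-m)$. Let $G'$ be an independent copy of $G$, and put

$$\tau=\int_0^1\nabla F(G)^\top\,\Gamma\,\nabla F\big(rG+\sqrt{1-r^2}\,G'\big)\,dr .$$

The Gaussian covariance identity states that $\mathbb E[F\psi(F)]=\mathbb E[\tau\psi'(F)]$ for smooth $\psi$ with bounded derivative. Hence $\mathbb E\tau=v:=\operatorname{Var}F$, and $\chi(s)=\mathbb Ee^{\mathrm isF}$ satisfies $\chi'(s)=-s\,\mathbb E[\tau e^{\mathrm isF}]$. Integrating $(e^{vs^2/2}\chi(s))'$ over $[0,1]$ yields

$$|\chi(1)-e^{-v/2}|\le\mathbb E|\tau-v|.$$

Since $\|\nabla F\|\le\|a\|$ and $\|\nabla^2F\|\le\|a\|_\infty$, the gradient of $\tau$ in $(G,G')$ has norm $O(\|a\|_\infty\|a\|)$. By the Poincaré inequality, $\mathbb E|\tau-v|$ obeys the same bound. Finally $\mathbb ES+v=a^\top\Lambda a$, and (4) follows. □

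### 2.3 The classification

Fix $K$. Let covariance matrices be given for each $n$ in an infinite set, and let $n\to\infty$ in that set. A pair $k\ne l$ is *separated* if $\liminf\Delta_{kl}>0$.

**Theorem 1** *Assume (A) with $\kappa$ independent of $n$. Let $C$ be a copula and $0\le u_0<1$. Consider the following statements.*

*(a) There are couplings, one for each $n$, such that $\max_{x\in\mathcal X_n}|C_x(u)-C(u)|\to0$ for every $u\in(u_0,1]^K$.*

*(b) $C=C^\pi$ on $(u_0,1]^K$ for some $\pi$ under which $R_{kl}=0$ almost surely for every separated pair.*

*Then (a) implies (b). If every pair that is not separated has $\Sigma_k=\Sigma_l$ for all $n$, then (b) implies (a), with zero error for every $n$.*

*Proof* The last assertion is Proposition 1. Assume (a).

*Step 1: limits.* Let $U$, depending on $n$, be symmetric with $\|U\|\le1$, and let $U_0$ be its diagonal part. Consider

$$\frac{T\mathbf 1}{\sqrt n},\quad\frac{TU_0\mathbf 1}{\sqrt n},\quad\frac{TT^\top}n,\quad\frac{TUT^\top}n,\quad\frac{TU_0T^\top}n,\quad\frac{TU_0^2T^\top}n .$$

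The coordinates of the two vectors are centered normal with variance at most $\kappa$. The $(k,l)$ entries of the four matrices are bounded by $\|T_k\|\|T_l\|/n$. Their diagonal entries have means in $[-1,1]$ and variances at most $2\kappa^2/n$.

Along a subsequence, the six objects therefore converge jointly in law to some $(\zeta,\zeta',R,R',N_1,N_2)$. The four limit matrices have entries in $[-1,1]$ and nonrandom diagonals. Moreover, $R$ is a correlation matrix and

$$R\pm R'\succeq0,\qquad R'_{kk}=\beta_k:=\lim\tfrac1n\operatorname{tr}(U\Sigma_k). \tag{5}$$

We use $U=0$ and, for each separated pair, $U=(\Sigma_k-\Sigma_l)/\kappa$. One subsequence serves all these choices. Let $\pi$ be the law of $R$, which does not depend on $U$.

*Step 2: the mixture.* Fix $(\delta,\lambda)$ in the open set

$$\Omega=\{0<\delta<1/4,\ |\lambda|<\delta/40\}.$$

Take $x$ from Lemma 1 with $B=\lambda U$, independently of $T$. Then

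$$m=\delta(I+\lambda U_0)\mathbf 1,\qquad \Lambda/\delta=I+\lambda U-\delta(I+\lambda U_0)^2\succeq I/2 .$$

For $t\in\mathbb R^K$, apply (4) conditionally on $T$ with $a=T^\top t/\sqrt{n\delta}$. Here $\|a\|$ is bounded in probability. Also $\|a\|_\infty\to0$ in probability, because the entries of $T$ are normal with variance at most $\kappa$. It follows that $Tx/\sqrt{n\delta}$ converges in law to a vector $Y$ which, given the limits of Step 1, is normal with mean and covariance matrix

$$\eta=\sqrt\delta\,(\zeta+\lambda\zeta'),\qquad V=R+\lambda R'-\delta(R+2\lambda N_1+\lambda^2N_2)\succeq R/2 . \tag{6}$$

Each $\eta_k$ is centered normal, being a limit of such variables, and $V_{kk}$ is nonrandom. So $Y_k\sim N(0,v_k)$ with $v_k=V_{kk}+\mathbb E\eta_k^2\ge1/2$. Conditioning on $x$ instead of $T$ now gives

$$\mathbb E\exp\Big(-\frac{s^2\sigma_k(x)^2}{2n\delta}\Big)=\mathbb E\exp\Big(\frac{\mathrm is\,T_k^\top x}{\sqrt{n\delta}}\Big)\to e^{-s^2v_k/2}\qquad\forall s\in\mathbb R.$$

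By the continuity theorem for Laplace transforms, $\sigma_k(x)^2/(n\delta)\to v_k$ in probability. Hence $\Pr\{x=0\}\to0$, and $\xi(x)$ converges in law to $Z=(Y_k/\sqrt{v_k})_k$.

Averaging (a) over $x$ shows that the copula of $Z$ equals $C$ on $(u_0,1]^K$. This holds for every $(\delta,\lambda)\in\Omega$. With $\lambda=0$ and $\delta\to0$, the law of $Z$ tends to $\nu^\pi$. Thus $C=C^\pi$ on $(u_0,1]^K$.

*Step 3: from high levels to all levels.* Let $k,l$ be separated and $U=(\Sigma_k-\Sigma_l)/\kappa$. Then $\beta_k-\beta_l=\lim\Delta_{kl}/\kappa>0$. By (5) and the strict arithmetic-geometric mean inequality,

$$|R_{kl}|\le\tfrac12\sqrt{(1+\beta_k)(1+\beta_l)}+\tfrac12\sqrt{(1-\beta_k)(1-\beta_l)}<1 .$$

By (6), the $\{k,l\}$ principal blocks of $R$ and $V$ are therefore bounded below by a nonrandom positive multiple of the identity. So $(Z_k,Z_l)$ and the $(k,l)$ margin of $\nu^\pi$ have characteristic functions with Gaussian decay, and hence real-analytic densities on $\mathbb R^2$.

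By Step 2 their distribution functions agree on an open quadrant. Thus the two laws coincide. In particular,

$$\mathbb E[Y_k^2Y_l^2]=v_kv_l\,(1+2\,\mathbb ER_{kl}^2)\qquad\text{on }\Omega .$$

*Step 4: the correlation vanishes.* Computing the left side conditionally gives

$$\mathbb E\big[(\eta_k^2+V_{kk})(\eta_l^2+V_{ll})+4\eta_k\eta_lV_{kl}+2V_{kl}^2\big]=v_kv_l\,(1+2\,\mathbb ER_{kl}^2).$$

By (6), both sides are polynomials in $(\delta,\lambda)$ with finite coefficients. They agree on the open set $\Omega$, so they agree identically. Setting $\delta=0$ leaves

$$\mathbb E(R_{kl}+\lambda R'_{kl})^2=(1+\lambda\beta_k)(1+\lambda\beta_l)\,\mathbb ER_{kl}^2\qquad\forall\lambda\in\mathbb R .$$

Since $\beta_k\ne\beta_l$, the product $(1+\lambda\beta_k)(1+\lambda\beta_l)$ is negative for some $\lambda$. The left side is nonnegative, so $\mathbb ER_{kl}^2=0$. □

A copula is *radially symmetric* if a vector $\xi$ with this copula and standard normal margins has the same law as $-\xi$. Frank's theorem [10] (see also [14]) states that a radially symmetric bivariate Archimedean copula is the product copula, a Frank copula, or $W(u,v)=\max\{u+v-1,0\}$. The first two have bounded densities.

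**Corollary 1** *Assume (A) with $\kappa$ independent of $n$, and statement (a) of Theorem 1.*

1. *If all pairs are separated, then $C(u)=\prod_ku_k$ on $(u_0,1]^K$.*
2. *$C$ is not a Gumbel–Hougaard copula with $\theta>1$, whatever the value of $u_0$.*
3. *If $u_0=0$ and $C$ is Archimedean, then $C$ is the product copula, or $K=2$ and $C=W$.*

*Proof* In the first case $R=I$ almost surely. For the other two, let $P_\rho(t)$ be the probability that two jointly normal standard variables with correlation $\rho$ both exceed $t$, and put $\bar\Phi=1-\Phi$. Recall that $P_{-1}(t)=0$ for $t>0$, and that $\ln P_\rho(t)\sim-t^2/(1+\rho)$ as $t\to\infty$ for $-1<\rho\le1$. Put $\rho=R_{12}$.

Suppose $C=C_\theta$. Its bivariate margin puts no mass on the diagonal, so $\rho<1$ almost surely. By dominated convergence, $\mathbb EP_\rho(t)/\bar\Phi(t)\to0$. For $C_\theta$ this limit equals $2-2^{1/\theta}$, so $\theta=1$.

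In the third case, the bivariate margin of $C=C^\pi$ is radially symmetric. Unless it is $W$, which forces $K=2$, it has a bounded density. Then $\mathbb EP_{\rho}(t)$ and $\mathbb EP_{-\rho}(t)$ are both $O(\bar\Phi(t)^2)$, and Fatou's lemma gives $\rho=0$ almost surely. A bivariate margin determines the Archimedean generator up to a factor, so $C$ is the product copula. □

**Remark 1** Theorem 1 fails if (A) is simply omitted. Let $\xi$ have standard normal margins and any copula $C$. Put $T=\sqrt{1-1/n}\;\xi\mathbf 1^\top+G/\sqrt n$, where $G$ is an independent matrix of independent standard normal entries. The rows are normal with positive definite covariance matrices, and $C_x\to C$ uniformly over $\mathcal X_n$.

## 3 Arbitrary covariance matrices

We now drop (A) and require exact invariance. If $-x$ were a decision along with $x$, radial symmetry would follow at once from $\xi(-x)=-\xi(x)$. We show that large Boolean cubes enforce the same symmetry.

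### 3.1 Lifting identities from the cube

The degree of a function on $\{0,1\}^n$ is that of its multilinear representation.

**Lemma 2** *For all positive integers $r,D,m$ there is $n_0$ with the following property. Let $n\ge n_0$, and let $f_1,\dots,f_r:\{0,1\}^n\to\mathbb R$ satisfy $\deg f_i\le D_i$, where $1\le D_i\le D$. Suppose that $F(f_1,\dots,f_r)=0$ on the cube for a real polynomial $F$ of degree at most $D$. Then there are a set $J$ of $m$ indices and real polynomials $\tilde f_i$ in the variables $x_j$, $j\in J$, such that*

1. *$\deg\tilde f_i\le D_i$;*
2. *$\tilde f_i=f_i$ at all 0–1 vectors supported in $J$;*
3. *$F(\tilde f_1,\dots,\tilde f_r)$ is the zero polynomial.*

*Proof* Suppose there is a sequence of counterexamples on index sets $I_\nu$ with $|I_\nu|\to\infty$. We may assume that the $D_i$ do not depend on $\nu$. All objects below are sequences indexed by $\nu$. Their number and degree bounds are independent of $\nu$, while their real coefficients may vary.

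To *shrink* means to pass to a subsequence and to subsets of the $I_\nu$ whose sizes still tend to infinity, setting the other variables to zero. Shrinking preserves identities and counterexamples. It also lets us assume that any given scalar is always zero or never zero.

*Step 1: a minimal presentation.* A *presentation* consists of a shrinking, functions $h_1,\dots,h_s$, and polynomials $G_i$ with $f_i=G_i(h_1,\dots,h_s)$. The $h_j$ carry integer weights $1\le w_1\le\dots\le w_s\le D$. We require $\deg h_j\le w_j$, and that $G_i$ have weighted degree at most $D_i$. The $f_i$ themselves give a presentation. Choose one for which

$$\big(\#\{j:w_j=D\},\ \dots,\ \#\{j:w_j=1\}\big)$$

is lexicographically least.

Put $P=F(G_1,\dots,G_r)$. Suppose that $P$ is the zero polynomial for some $\nu$ with $|I_\nu|\ge m$. Restrict the multilinear representations of the $h_j$ to any $m$ variables and substitute them into the $G_i$. This gives the required $\tilde f_i$, a contradiction. After shrinking, $P$ is therefore nonzero, with a fixed set of monomials.

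*Step 2: leading terms.* Work in the graded algebra $\mathcal Z=\mathbb R[x_i:i\in I_\nu]/(x_i^2:i\in I_\nu)$. Let $\bar h_j\in\mathcal Z$ be the part of $h_j$ of degree $w_j$. We have $P(h_1,\dots,h_s)=0$ on the cube, and the reduction $x_i^2\mapsto x_i$ lowers degrees. Hence the part of $P$ of highest weight vanishes at $(\bar h_1,\dots,\bar h_s)$ in $\mathcal Z$.

Let $j$ be the least index such that, after some shrinking, a nonzero weighted-homogeneous polynomial vanishes at $(\bar h_1,\dots,\bar h_j)$. Write this relation as

$$a_e\bar h_j^{\,e}+a_{e-1}\bar h_j^{\,e-1}+\dots+a_0=0, \tag{7}$$

where $a_e$ is the value of a nonzero polynomial at $(\bar h_1,\dots,\bar h_{j-1})$.

Call a homogeneous element of degree $t$ *full* if all its $\binom{|I_\nu|}t$ coefficients are nonzero. By Ramsey's theorem for $t$-element subsets, every homogeneous element can be made either zero or full by shrinking. The choice of $j$ prevents $a_e$ from being made zero, so we make it full.

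*Step 3: differentiation.* Let $\mathcal B$ be the class of polynomial expressions in $\bar h_1,\dots,\bar h_{j-1}$ and finitely many homogeneous elements of degree less than $w_j$. Consider, over all further shrinkings, the homogeneous relations (7) with all coefficients in $\mathcal B$ and with $a_e$ full. Choose one of least total degree. Then $e\ge1$, because full elements are nonzero for large $\nu$.

Pick $i\in I_\nu$ and write each $z\in\mathcal Z$ as $z'+x_i\,\partial z$, with $z'$ and $\partial z$ free of $x_i$. Deleting $i$ is a shrinking that sends $z$ to $z'$, and

$$\partial(z_1z_2)=z_1'\,\partial z_2+z_2'\,\partial z_1 .$$

The map $\partial$ lowers degrees by one, so it sends $\bar h_j$ and all of $\mathcal B$ into $\mathcal B$. It also sends full elements of positive degree to full elements.

If $\deg a_e>0$, applying $\partial$ to (7) gives a relation of smaller degree with full leading coefficient $\partial a_e$. So $a_e$ is a nonzero scalar, and we take $a_e=1$. Applying $\partial$ now gives a relation of smaller degree with leading coefficient $\partial(e\bar h_j+a_{e-1})$. By minimality, $e\bar h_j+a_{e-1}$ cannot be made full. It can therefore be made zero.

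Thus $\bar h_j$ is a weighted-homogeneous polynomial of weight $w_j$ in $\bar h_1,\dots,\bar h_{j-1}$ and finitely many homogeneous elements of smaller positive degree. Regard the latter as functions on the cube. Then $h_j$ equals the same polynomial in $h_1,\dots,h_{j-1}$ and these functions, plus a function of degree less than $w_j$. If $w_j=1$, this last function is a constant.

We can therefore replace $h_j$ in the presentation by finitely many functions of smaller weight. This contradicts Step 1. □

### 3.2 Odd moments

**Theorem 2** *For every odd $r$ there is $n_0(r)$, depending on $r$ alone, with the following property. Let $n\ge n_0(r)$, let the $\Sigma_k$ be arbitrary positive definite matrices, and let $C$ be invariant for some coupling. If $\xi$ has copula $C$ and standard normal margins, then*

$$\mathbb E[\xi_{k_1}\cdots\xi_{k_r}]=0\qquad\forall k_1,\dots,k_r .$$

*Consequently, a copula that is invariant for arbitrarily large $n$ is radially symmetric.*

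*Proof* Denote the moment by $M$. Put $q_i=\sigma_{k_i}^2$ and $f(x)=\mathbb E\prod_iT_{k_i}^\top x$, a polynomial of degree at most $r$. Invariance gives $f^2=M^2q_1\cdots q_r$ on $\{0,1\}^n$. Lemma 2 with $m=2$ gives an identity

$$\tilde f^{\,2}=M^2\tilde q_1\cdots\tilde q_r$$

in two variables, say $x_1,x_2$. Restrict the quadratic forms $q_i$ to these variables. The difference $\tilde q_i-q_i$ has degree at most two and vanishes on $\{0,1\}^2$. It is therefore a linear combination of $x_1^2-x_1$ and $x_2^2-x_2$.

For a nonzero real polynomial $\phi$, let $\omega(\phi)$ count, with multiplicity, its real irreducible factors that vanish at the origin. Since $\tilde q_i\ne0$ and $\tilde q_i(0)=0$, we have $\omega(\tilde q_i)\in\{1,2\}$.

If $\omega(\tilde q_i)=2$, then $\tilde q_i$ is a product of two linear forms. It then has no linear terms and so equals $q_i$, contradicting positive definiteness. Hence $\omega(\tilde q_i)=1$ for all $i$. If $M\ne0$, we obtain $2\omega(\tilde f)=r$, which is impossible.

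For the last assertion, $\xi$ has an everywhere finite moment generating function. If all moments of odd order vanish, this function is even. □

### 3.3 The Gumbel–Hougaard family

To obtain a bound on $n$ that is uniform in $\theta$, we show that a third moment detects the asymmetry of $C_\theta$.

**Lemma 3** *If $(\xi_1,\xi_2)$ has standard normal margins and copula $C_\theta$ with $\theta>1$, then $\mathbb E[\xi_1^2\xi_2]>0$.*

*Proof* Hoeffding's covariance formula gives

$$\mathbb E[\xi_1^2\xi_2]=\iint2s\,\big[C_\theta(\Phi(s),\Phi(t))-\Phi(s)\Phi(t)\big]\,ds\,dt .$$

By exchangeability, $2s$ may be replaced by $s+t$. Reflection in the origin turns the integral into $\iint_{s+t>0}(s+t)J(\Phi(s),\Phi(t))\,ds\,dt$, where

$$J(u,v)=C_\theta(u,v)-C_\theta(1-u,1-v)-(u+v-1).$$

It suffices to prove $J>0$ for $0<v<u<1$ with $u+v>1$. Regard $J$ as a function of $\alpha=1/\theta$. It vanishes at $\alpha=1$ and tends to zero as $\alpha\to0$.

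Put $N=-\ln C_\theta(u,v)$, $\ell=|\ln(\ln v/\ln u)|$ and $z=\ell/\alpha$. Direct differentiation gives $\partial_\alpha\ln N=H(z)$, where

$$H(z)=\ln(1+e^{-z})+\frac z{1+e^z}=\int_z^\infty\frac{ye^y}{(1+e^y)^2}\,dy\le\ln2 .$$

The integrand is log-concave on $(0,\infty)$, so $\lambda=-H'/H$ is positive and nondecreasing there. For $E=-\partial_\alpha C_\theta(u,v)=Ne^{-N}H(z)$ we find

$$\partial_\alpha\ln E=(1-N)H(z)+\theta z\lambda(z). \tag{8}$$

The right side is strictly decreasing in $N$. It is increasing in $z$, since its $z$-derivative is at least $H'+\lambda=\lambda(1-H)>0$.

Mark the corresponding quantities at $(1-u,1-v)$ with a star. Since $1-u<v$ and $1-v<u$, we have $N^*>N$. With $\psi(w)=-w\ln w$,

$$\ell-\ell^*=\int_v^u\Big(\frac1{\psi(w)}-\frac1{\psi(1-w)}\Big)dw .$$

The integrand is odd about $1/2$. It is nonnegative on $[1/2,1)$, because $\psi(1-w)-\psi(w)$ is concave on $[1/2,1]$ and vanishes at both ends. As $u>\max\{v,1-v\}$, it follows that $\ell\ge\ell^*$.

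By (8), $E^*/E$ is strictly decreasing in $\alpha$. Thus $\partial_\alpha J=E^*-E$ vanishes at most once and can change sign only from positive to negative. The boundary values give $J>0$ for $0<\alpha<1$. □

**Corollary 2** *No copula $C_\theta$ with $\theta>1$ is invariant for any coupling in each of the following cases.*

1. *$n\ge n_0(3)$, with arbitrary positive definite covariance matrices.*
2. *$n\ge4$, and two rows have proportional diagonal covariance matrices.*
3. *$n\ge3$, and $(\Sigma_1,\Sigma_2)$ lies outside a fixed Lebesgue null set. This holds both among all pairs of positive definite matrices and among pairs of positive definite correlation matrices.*

*Proof* The first case follows from Theorem 2 and Lemma 3.

In the second case, let $s_i>0$ be the common normalized diagonal entries. By Lemma 3, invariance would make $(\sum_is_ix_i)^{3/2}$ a function of degree at most three on the cube. But its mixed difference in the first four variables at the origin is

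$$\tfrac9{16}\,s_1s_2s_3s_4\int_{[0,1]^4}(s_1t_1+\dots+s_4t_4)^{-5/2}\,dt>0 .$$

In the third case, $C_\theta(u,v)>uv$ on $(0,1)^2$ gives $\mathbb E[\xi_1\xi_2]>0$. So $\sigma_1\sigma_2$ would have degree at most two on the cube. Its mixed difference in the first three variables at the origin is real-analytic in $(\Sigma_1,\Sigma_2)$. As $(\Sigma_1,\Sigma_2)\to(I,\mathbf 1\mathbf 1^\top)$, this difference tends to $3^{3/2}-3\cdot2^{3/2}+3\ne0$. Its zero set is therefore null in both convex parameter sets. □

We have not computed $n_0(3)$. Cases 2 and 3 show that the obstruction already occurs in very small dimension. Correlation matrices are included because the test instances of [4] use multiples of random correlation matrices.

## 4 Risk of the copula formulation

A formulation that is not exact might still be safe for a favorable coupling. The next estimate holds for all couplings and makes no assumption on $C_x$.

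We use the Hanson–Wright inequality [18] in the following form. Let $s\in\mathbb R^n$ have independent coordinates, all standard normal or all uniform on $\{-1,1\}$, and let $\|M\|\le\kappa$. Then for each $\delta>0$,

$$\Pr\{|s^\top Ms-\operatorname{tr}M|>\delta n\}\le2e^{-\gamma_1n},$$

where $\gamma_1>0$ depends only on $\kappa$ and $\delta$.

**Theorem 3** *For all $\kappa\ge1$ and $\Delta>0$ there are $\gamma,L>0$ with the following property. Assume (A) and $\Delta_{kl}\ge\Delta$ for a pair $k,l$. Let $e^{-\gamma n}\le\varepsilon\le1/2$ and $t=\Phi^{-1}(1-\varepsilon)$. Then every coupling satisfies*

$$2^{-n}\sum_{x\in\mathcal X_n}\Pr\{\xi_k(x)>t,\ \xi_l(x)>t\}\le L\varepsilon^{1+\gamma}. \tag{9}$$

*Proof* Take $(k,l)=(1,2)$. Put $U=(\Sigma_1-\Sigma_2)/\kappa$ and $h=\Delta/(4\kappa)$. The numbers $\beta_k=\operatorname{tr}(U\Sigma_k)/n$ lie in $[-1,1]$ and satisfy $\beta_1-\beta_2\ge4h$. In particular $h\le1/2$. Fix $0<\delta\le h/2$ so small that

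$$1+\gamma_2:=\frac{4(1-\delta)}{(1+\delta)\big(4-h^2/(1+\kappa)\big)}>1 .$$

Let $\mathcal G$ be the event that $\|T_k\|^2/n$ is within $\delta$ of $1$, and $T_k^\top UT_k/n$ is within $\delta$ of $\beta_k$, for $k=1,2$. Its complement has probability $O(e^{-\gamma_1n})$. On $\mathcal G$ the unit vectors $e_k=T_k/\|T_k\|$ satisfy

$$2\|e_1-e_2\|\ge e_1^\top Ue_1-e_2^\top Ue_2\ge4h-4\delta\ge2h .$$

Hence $e_1^\top e_2\le1-h^2/2$ on $\mathcal G$.

Let $x=(\mathbf 1+s)/2$, with $s$ uniform on $\{-1,1\}^n$ and independent of $T$. Put $V_k=\mathbf 1^\top\Sigma_k\mathbf 1+n$. Apply Hoeffding's inequality to $\mathbf 1^\top\Sigma_ks$ and the Hanson–Wright inequality to $s^\top\Sigma_ks$. After decreasing $\gamma_1$, we have $4\sigma_k(x)^2\ge(1-\delta)V_k$ for $k=1,2$, except with probability $O(e^{-\gamma_1n})$. For such $x$, the event in (9) implies

$$w^\top(\mathbf 1+s)>2t\sqrt{1-\delta},\qquad w:=T_1/\sqrt{V_1}+T_2/\sqrt{V_2}.$$

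Put $b_k=(n/V_k)^{1/2}\ge(1+\kappa)^{-1/2}$ and $a_k=(1-b_k^2)^{1/2}$. Then $(a_1+a_2)^2+(b_1+b_2)^2\le4$, and on $\mathcal G$,

$$\|w\|^2\le(1+\delta)\big[(b_1+b_2)^2-h^2/(1+\kappa)\big].$$

Since $T_k^\top\mathbf 1/\sqrt{V_k}\sim N(0,a_k^2)$, Hölder's inequality gives $\mathbb Ee^{\lambda w^\top\mathbf 1}\le e^{\lambda^2(a_1+a_2)^2/2}$. Also $\mathbb E[e^{\lambda w^\top s}\mid T]\le e^{\lambda^2\|w\|^2/2}$. Therefore

$$\mathbb E\big[e^{\lambda w^\top(\mathbf 1+s)};\,\mathcal G\big]\le\exp\Big\{\frac{\lambda^2}2(1+\delta)\Big(4-\frac{h^2}{1+\kappa}\Big)\Big\}.$$

By Chernoff's bound, the left side of (9) is at most $e^{-(1+\gamma_2)t^2/2}+O(e^{-\gamma_1n})$. Take $\gamma=\min\{1,\gamma_1/2,\gamma_2/2\}$. The first term is $O(\varepsilon^{1+\gamma})$ because $e^{-t^2/2}=O((1+t)\varepsilon)$. The second is $O(\varepsilon^2)$ because $\varepsilon\ge e^{-\gamma n}$. □

**Corollary 3** *Assume (A) and $\Delta_{kl}\ge\Delta$ for all $k\ne l$, and fix any coupling. Let $e^{-\gamma n}\le\varepsilon\le1/2$, $\theta\ge1$ and $p=(1-\varepsilon)^{K^{1/\theta}}$. All but at most $\varepsilon^{\gamma/2}2^n$ decisions $x\in\mathcal X_n$ have the following property. If $d$ is the right-hand side for which $x$ satisfies (3) with equality at $z_k=1/K$, then*

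$$\Pr\{Tx\not\le d\}\ge\big(1-LK\varepsilon^{\gamma/2}\big)\,K^{1-1/\theta}\,(1-p).$$

*Proof* Each row is violated with probability $\varepsilon$. By (9) and Markov's inequality, the pairwise violation probabilities sum to at most $LK^2\varepsilon^{1+\gamma/2}$, except for at most $\varepsilon^{\gamma/2}2^n$ decisions. For the other decisions, Bonferroni's inequality gives a risk of at least $K\varepsilon(1-LK\varepsilon^{\gamma/2})$. Finally, $1-p\le K^{1/\theta}\varepsilon$. □

The factor $K^{1-1/\theta}$ is asymptotically the largest possible as $p\to1$. Indeed, by the union bound, every solution of (3) has risk at most

$$\sum\nolimits_k\big(1-p^{z_k^{1/\theta}}\big)\le K^{1-1/\theta}\ln(1/p).$$

In the regime of Corollary 3, with $K$ fixed and $\varepsilon\to0$, every coupling is thus asymptotically as unfavorable as the worst one.

The last corollary concerns the decision-dependent model of [15,19], for normal rows and 0–1 decisions.

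**Corollary 4** *Assume (A), $\Delta_{kl}\ge\Delta$ for at least one pair, and $\gamma n\ge\ln2$. If $C_x=C_{\theta(x)}$ for every $x\in\mathcal X_n$, then*

$$2^{-n}\sum_{x\in\mathcal X_n}\Big(1-\frac1{\theta(x)}\Big)\le Le^{-\gamma^2n}.$$

*Proof* Under $C_\theta$, the probability in (9) equals

$$2\varepsilon-1+(1-\varepsilon)^{2^{1/\theta}}\ge(2-2^{1/\theta})\,\varepsilon\ge(1-1/\theta)\,\varepsilon .$$

Apply Theorem 3 with $\varepsilon=e^{-\gamma n}$. □
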